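# $l_2$-Stability of Perceptron and Single-Neuron Output Feedback Training: A Direct Analysis via Convexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the robustness bounds of Rupp and Sayed for the perceptron learning algorithm and for a single neuron with output feedback. The hypotheses are theirs: a differentiable activation function, nonzero regressors, positive step sizes, a gain condition $\Delta(N)<1$, and, in the feedback case, matched initial outputs. An update changes one coordinate of the weight error, and the new coordinate is a convex combination of an error term and a noise term. Squaring and summing over time gives the bounds, with no feedback interconnection and no small gain theorem. The resulting inequality is stronger than the original one, and it can hold with equality. The step-size conditions that imply $\Delta(N)<1$ are also proved.**

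***Index Terms*—Convexity, dynamic networks, $l_2$-stability, perceptron learning, positive realness, robust algorithm.**

## I. Introduction

A neuron is usually trained on references that are corrupted by noise or by modeling errors. When nothing is known about the statistics of these disturbances, one wants a guarantee that the energy of the estimation errors is controlled by the energy of the disturbances and by the error in the initial guess.

Rupp and Sayed [1], building on their work on adaptive filters [2], [3], established such a guarantee in two settings.

1) For the perceptron, it holds whenever a certain maximum of scalar gains, denoted by $\Delta(N)$, is less than one [1, (14)–(16)].
2) For a neuron with output feedback, it holds under the same condition, with $\Delta(N)$ now the norm of a matrix [1, (36)–(37)].

The simplest proof known to us is theirs (for linear filters, see also [4]). It rewrites the algorithm as a projection scheme driven by an artificial disturbance, shows that this scheme is lossless, and expresses the artificial disturbance as feedback from the errors. The loop is then closed by a small gain argument. The triangle inequality in $l_2$ bounds the error norm in terms of itself, and this implicit bound is solved.

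In this paper the loop is never formed. We prove one scalar inequality, from the theorem of Pythagoras and the convexity of $t\mapsto t^2$, and add it up over time. The same inequality serves both settings. It also controls the final weight error and improves the coefficient of the initial error.

The ingredients are classical. The use of Pythagoras in (9) below is equivalent to the energy relation [1, (13)]. Summing a one-step inequality for the squared weight error is the method of dissipative systems [5] and of worst-case online learning [6]–[8], where weighted inequalities for cross terms are routine. For a linear neuron with small step sizes, our inequality reduces to the $H^\infty$ bound for the LMS algorithm [9]. The contribution here is to choose the convex weight equal to the gain in the hypothesis, so that this method yields the results of [1] on their entire range of step sizes.

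### A. Notation

Vectors and matrices are in boldface, and the regressors $\mathbf u_i$ are rows. All signals and weights are real. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the induced norm of a matrix. The horizon $N$ is arbitrary but fixed, and sums without limits run over $0\le i\le N$.

## II. The Perceptron

### A. The Learning Algorithm

Let $f:\mathbb R\to\mathbb R$ be differentiable and let $\mathbf w$ be an unknown weight vector. The data are nonzero regressors $\mathbf u_i$ and references

$$d(i)=y(i)+v(i),\qquad y(i)=f[\mathbf u_i\mathbf w], \tag{1}$$

where the disturbances $v(i)$ are arbitrary. Given any $\mathbf w_{-1}$ and step sizes $\mu(i)>0$, the algorithm computes

$$\mathbf w_i=\mathbf w_{i-1}+\mu(i)\mathbf u_i^T\big(d(i)-\hat y(i)\big),\qquad \hat y(i)=f[\mathbf u_i\mathbf w_{i-1}]. \tag{2}$$

### B. Error Measures

The weight error, the *a priori* error, and the output error are

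$$\tilde{\mathbf w}_i=\mathbf w-\mathbf w_i,\qquad e_a(i)=\mathbf u_i\tilde{\mathbf w}_{i-1},\qquad e_o(i)=y(i)-\hat y(i).$$

With $\bar\mu(i)=1/\|\mathbf u_i\|^2$, we scale the error and the disturbance as

$$x(i)=\sqrt{\bar\mu(i)}\,e_a(i),\qquad n(i)=\frac{\mu(i)}{\sqrt{\bar\mu(i)}}\,v(i). \tag{3}$$

By the mean-value theorem, there is a point $\eta(i)$ between $\mathbf u_i\mathbf w$ and $\mathbf u_i\mathbf w_{i-1}$ such that

$$e_o(i)=f'[\eta(i)]\,e_a(i). \tag{4}$$

### C. The Robustness Bounds

Put

$$\rho(i)=1-f'[\eta(i)]\frac{\mu(i)}{\bar\mu(i)},\qquad \Delta=\max_{0\le i\le N}|\rho(i)|,\qquad \gamma=\max_{0\le i\le N}\frac{\mu(i)}{\bar\mu(i)}. \tag{5}$$

Here $\Delta$ and $\gamma$ abbreviate the $\Delta(N)$ and $\gamma(N)$ of [1]. Our goal is to show that $\Delta<1$ implies

$$\sqrt{\sum\bar\mu(i)e_a^2(i)}\le\frac{1}{1-\Delta}\left[\|\tilde{\mathbf w}_{-1}\|+\gamma\sqrt{\sum\bar\mu(i)v^2(i)}\right] \tag{6}$$

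and

$$\sqrt{\sum\mu(i)e_a^2(i)}\le\frac{\gamma^{1/2}}{1-\Delta}\left[\|\tilde{\mathbf w}_{-1}\|+\gamma^{1/2}\sqrt{\sum\mu(i)v^2(i)}\right]. \tag{7}$$

## III. A One-Step Inequality

The update (2) changes the weight error only along the unit vector $\mathbf u_i^T/\|\mathbf u_i\|$. The coordinate in that direction is $x(i)$ before the update and $p(i)-n(i)$ after it, where

$$p(i)=x(i)-\frac{\mu(i)}{\sqrt{\bar\mu(i)}}\,e_o(i). \tag{8}$$

By Pythagoras,

$$\|\tilde{\mathbf w}_i\|^2-\|\tilde{\mathbf w}_{i-1}\|^2=\big(p(i)-n(i)\big)^2-x^2(i). \tag{9}$$

If $p(i)=\theta s$ with $0\le\theta<1$, then $p(i)-n(i)$ is the average of $s$ and $-n(i)/(1-\theta)$ with weights $\theta$ and $1-\theta$. By convexity, its square is at most $\theta s^2+n^2(i)/(1-\theta)$. This proves the following.

*Lemma 1:* Consider the update (2) with $d(i)=y(i)+v(i)$. If $p(i)=\theta s$ for some real $s$ and some $0\le\theta<1$, then

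$$\|\tilde{\mathbf w}_i\|^2+x^2(i)-\theta s^2\le\|\tilde{\mathbf w}_{i-1}\|^2+\frac{n^2(i)}{1-\theta}. \tag{10}$$

Nothing was assumed about how $y(i)$ and $\mathbf u_i$ are generated. The lemma therefore applies to dynamic networks as well.

## IV. $l_2$-Stability by Summation

Assume that $\Delta<1$. By (4) and (8), $p(i)=\rho(i)x(i)$. Apply Lemma 1 with $\theta=|\rho(i)|$ and $s=\pm x(i)$, and sum over $i$:

$$\|\tilde{\mathbf w}_N\|^2+\sum\big(1-|\rho(i)|\big)x^2(i)\le\|\tilde{\mathbf w}_{-1}\|^2+\sum\frac{n^2(i)}{1-|\rho(i)|}. \tag{11}$$

Since $|\rho(i)|\le\Delta$, it follows that

$$\|\tilde{\mathbf w}_N\|^2+(1-\Delta)\sum x^2(i)\le\|\tilde{\mathbf w}_{-1}\|^2+\frac{1}{1-\Delta}\sum n^2(i). \tag{12}$$

The bounds (6) and (7) are weakened forms of (12). To see this, drop $\|\tilde{\mathbf w}_N\|^2$, multiply by $1-\Delta$, note that $n^2(i)\le\gamma\mu(i)v^2(i)$, and take square roots:

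$$(1-\Delta)\sqrt{\sum\bar\mu(i)e_a^2(i)}\le\sqrt{1-\Delta}\,\|\tilde{\mathbf w}_{-1}\|+\gamma^{1/2}\sqrt{\sum\mu(i)v^2(i)}. \tag{13}$$

Now replace $\sqrt{1-\Delta}$ by $1$. Using $\mu(i)\le\gamma\bar\mu(i)$ on the right gives (6), and using it on the left gives (7). The proof for the perceptron is complete.

*Theorem 1:* Consider (1)–(2) with $f$ differentiable, $\mathbf u_i\ne\mathbf 0$, and $\mu(i)>0$. Suppose that $\Delta<1$, or equivalently that

$$0<\mu(i)f'[\eta(i)]<2/\|\mathbf u_i\|^2,\qquad 0\le i\le N.$$

Then (11) and (12) hold, and hence so do (6) and (7).

In particular, if $0<f'\le f'_{\max}$, it suffices to take $\mu(i)<2/(f'_{\max}\|\mathbf u_i\|^2)$. If $\sup_N\Delta(N)<1$ and $\sup_N\gamma(N)<\infty$, letting $N\to\infty$ shows that disturbances of finite weighted energy produce errors of finite weighted energy.

### A. On Sharpness and Energy Propagation

Inequality (12) is attained for every $N$ and every $\Delta\in[0,1)$. Take a scalar weight, $\mathbf u_i=1$, $f[z]=z$, $\mu(i)=1-\Delta$, $v(i)=1$, and $\tilde{\mathbf w}_{-1}=-1$. Then $\tilde{\mathbf w}_i=-1$ for all $i$, and both sides of (12) equal $1+(N+1)(1-\Delta)$.

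Unlike (6), inequality (11) does not let the worst instant determine the weight of every term. For example, if $0<\mu(i)f'[\eta(i)]\le\bar\mu(i)$ for all $i$, it becomes

$$\|\tilde{\mathbf w}_N\|^2+\sum\mu(i)f'[\eta(i)]e_a^2(i)\le\|\tilde{\mathbf w}_{-1}\|^2+\sum\frac{\mu(i)v^2(i)}{f'[\eta(i)]}.$$

For $f[z]=z$, this is the LMS bound mentioned in the Introduction.

Finally, when $v(i)=0$, identity (9) says that $\|\tilde{\mathbf w}_i\|^2=\|\tilde{\mathbf w}_{i-1}\|^2-(1-\rho^2(i))x^2(i)$. This is the relation [1, (18)] on which the step-size rules of that paper are based.

## V. Dynamic Neural Networks

### A. Vector Notation

Let $\mathbf x$, $\mathbf p$, $\mathbf e_a$, and $\mathbf e_o$ be the columns that collect the corresponding scalars for $0\le i\le N$. Define

$$\mathbf M=\operatorname{diag}\{\mu(i)\},\qquad \bar{\mathbf M}=\operatorname{diag}\{\bar\mu(i)\},\qquad \mathbf F=\operatorname{diag}\{f'[\eta(i)]\}.$$

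For a vector $\mathbf a$ with entries $a_1,\dots,a_L$, let $\mathbf A$ be the strictly lower triangular Toeplitz matrix of order $N+1$ whose $k$th subdiagonal equals $a_k$ for $k\le L$ and is zero for $k>L$.

### B. The Recurrent Network

In the single-neuron network of Narendra and Parthasarathy [10], the output depends on an external row input $\mathbf r_i$ and on the previous $L$ outputs:

$$y(i)=f[z(i)],\qquad z(i)=\sum_{k=1}^L a_k\,y(i-k)+\mathbf r_i\mathbf b. \tag{14}$$

The unknown vector is $\mathbf w^T=[\mathbf a^T\ \ \mathbf b^T]$, and again $d(i)=y(i)+v(i)$. Training uses (2) with the regressor

$$\mathbf u_i=[\hat y(i-1)\ \cdots\ \hat y(i-L)\ \ \mathbf r_i]. \tag{15}$$

We assume that $\hat y(i)=y(i)$ for $i<0$. This assumption is implicit in [1], where the feedback filter is also represented by $\mathbf A$.

From (14) and (15),

$$z(i)-\mathbf u_i\mathbf w_{i-1}=e_a(i)+\sum_{k=1}^L a_k\,e_o(i-k).$$

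The mean-value theorem, with $\eta(i)$ now between $z(i)$ and $\mathbf u_i\mathbf w_{i-1}$, gives $\mathbf e_o=\mathbf F(\mathbf e_a+\mathbf A\mathbf e_o)$. The matrix $\mathbf I-\mathbf F\mathbf A$ is triangular with unit diagonal, so we can solve for $\mathbf e_o$. Then (8) reads $\mathbf p=(\mathbf I-\mathbf K)\mathbf x$, where

$$\mathbf K=\mathbf M\bar{\mathbf M}^{-1/2}(\mathbf I-\mathbf F\mathbf A)^{-1}\mathbf F\,\bar{\mathbf M}^{-1/2}.$$

For this network we keep $\gamma$ as in (5) and set

$$\Delta=\|\mathbf I-\mathbf K\|. \tag{16}$$

This is the gain used in [1, (37)], since $(\mathbf I-\mathbf F\mathbf A)^{-1}\mathbf F=(\mathbf F^{-1}-\mathbf A)^{-1}$ whenever $\mathbf F$ is invertible.

Suppose that $\Delta<1$. Since $\|\mathbf p\|\le\Delta\|\mathbf x\|$, we can write $p(i)=\Delta s(i)$ with $\sum s^2(i)\le\sum x^2(i)$, taking $s(i)=0$ if $\Delta=0$. Summing Lemma 1 with $\theta=\Delta$ and $s=s(i)$ gives (12). The passage from (12) to (6) and (7) is unchanged.

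*Theorem 2:* Consider the network (14), trained by (2) and (15), with $f$ differentiable, $\mathbf u_i\neq\mathbf 0$, $\mu(i)>0$, and $\hat y(i)=y(i)$ for $i<0$. If the gain (16) satisfies $\Delta<1$, then (12), (6), and (7) hold with this value of $\Delta$.

### C. Conditions on the Step Size

It remains to derive the explicit conditions [1, (38)–(41)]. Let $\mu(i)=\mu$ be constant and let every $f'[\eta(i)]$ be positive. Then $\mathbf H=\mathbf F^{-1}-\mathbf A$ is invertible, so every vector has the form $\mathbf t=\bar{\mathbf M}^{1/2}\mathbf H\boldsymbol\xi$. For this vector, $\mathbf K\mathbf t=\mu\bar{\mathbf M}^{-1/2}\boldsymbol\xi$, and therefore

$$\|\mathbf t\|^2-\|(\mathbf I-\mathbf K)\mathbf t\|^2=\mu\,\boldsymbol\xi^T\big(\mathbf H+\mathbf H^T-\mu\bar{\mathbf M}^{-1}\big)\boldsymbol\xi .$$

Since the dimension is finite, $\Delta<1$ holds if and only if

$$2\mathbf F^{-1}-(\mathbf A+\mathbf A^T)-\mu\bar{\mathbf M}^{-1}\quad\text{is positive definite.} \tag{17}$$

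Let $\lambda=\min_i 1/f'[\eta(i)]$, $\zeta=\min_i\bar\mu(i)$, and $A(e^{j\omega})=\sum_{k=1}^L a_ke^{-jk\omega}$. Suppose that

$$\operatorname{Re}\{1-A(e^{j\omega})\}\ge\delta\quad\text{for all }\omega. \tag{18}$$

By Parseval's identity,

$$\boldsymbol\xi^T\mathbf A\boldsymbol\xi=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\{A(e^{j\omega})\}\,\Big|\sum\xi(i)e^{-ji\omega}\Big|^2d\omega\le(1-\delta)\|\boldsymbol\xi\|^2 .$$

Hence the smallest eigenvalue of the matrix in (17) is at least $2(\lambda+\delta-1)-\mu/\zeta$.

*Corollary 1:* In the setting of Theorem 2, with a constant step size and positive slopes $f'[\eta(i)]$, the condition $\Delta<1$ is equivalent to (17). If (18) holds, it is implied by

$$0<\mu<2\zeta(\lambda+\delta-1). \tag{19}$$

For the sigmoid $f[z]=1/(1+e^{-\beta z})$ with $\beta>0$, we have $\lambda\ge4/\beta$. Thus $\mu/\zeta+2(1-\delta)<8/\beta$ suffices, which is [1, (41)].

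Condition (18) is printed in [1, (39)] with the inequality reversed. The lower bound is the intended one, and it is the one used in the simulations there. The upper bound would not suffice: for $\mathbf a=\mathbf 0$, $f[z]=z$, and $\|\mathbf u_i\|=1$, it would allow $\delta=2$ and $\mu=3$, for which $\Delta=2$.

## VI. Concluding Remarks

Both stability theorems of [1] follow, with their original hypotheses and constants, by summing Lemma 1. The earlier proof is itself short, so the saving is modest, and it is greatest for the perceptron. There the argument is entirely scalar and treats each update separately, with no artificial disturbance, no triangle inequality for sequences, and no implicit bound to solve. In the dynamic case one matrix norm remains, because the hypothesis is stated in terms of it, and convexity takes the place of the triangle inequality.

As in [1], the results concern a single neuron, and the gain $\Delta(N)$ depends on the trajectory. For a saturating activation, the step-size conditions give $\Delta(N)<1$ on each finite horizon, but no claim is made that $\Delta(N)$ stays away from one as $N$ grows.

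Related one-step arguments appear in the robustness analysis of set-membership filters [11]. For linear measurements, noiseless energy identities and bounds in expectation for the relaxed Kaczmarz method are given in [12].
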